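# The Price of Dual Privacy Protection in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns over public links has two things to protect: each agent's data and the model being learned. We determine what the second protection costs when the data distribution is nonparametric and a computationally unbounded eavesdropper reads every link. Consider $K$ agents with smooth, strongly convex risks in dimension $L$. Let $s$ be the number of shared key bits plus the eavesdropper's prior min-entropy about the model. First, $s=(\tfrac12+o(1))L\log_2K$ is necessary and sufficient to learn at rate $K^{-1/2}$ with a transcript that is statistically indistinguishable from noise. Key and uncertainty are interchangeable bit for bit, so no key is needed against an eavesdropper who knows somewhat less than one agent. Second, secrecy costs accuracy. If $s\le K$, every secret algorithm has squared error $\Omega(L^2/(K\log K))$, against $L/K$ without secrecy. Up to the logarithm, this is the price of local differential privacy, even when none is requested. Our algorithms are locally private and attain the optimal locally private rate, so the two protections together cost essentially no more accuracy than either alone.

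## 1 Introduction

Networks of sensors and learners improve their estimates by exchanging messages, often over links that anyone can read. The messages expose the agents' data. They also expose the estimate itself, such as the position of a target or a model that was expensive to train.

Local differential privacy limits the first risk at a known cost (Duchi et al., 2018). The second is much less understood. A one-time pad consumes a key bit per transmitted bit, and computational encryption rests on hardness assumptions. Anonymous (n.d.) proposed an alternative called dual protection: randomize each gradient step, and mask each message using the agent's own estimate and one shared secret. Since the estimates nearly agree, the masks nearly cancel. That work proves convergence but gives no quantitative secrecy guarantee for the estimate. It leaves three questions open. Can a model be hidden using the model itself? How much shared secret is needed? What accuracy must be given up?

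This paper answers these questions as follows.

- We design two self-keyed decentralized stochastic gradient algorithms, DSG-SK and its Newton variant NDSG-SK. Both attain the optimal locally private rate. Their transcripts look like noise once key length and eavesdropper uncertainty add up to order $L\log K$ bits.
- We show that the threshold $\frac L2\log_2K$ attained by NDSG-SK is optimal, including its constant, among all interactive algorithms.
- We show that hiding the model with a short secret forces the accuracy loss of local privacy, up to a logarithm. For mean estimation, this lower bound is tight up to constants at all key lengths above $LK^{c}$, for any fixed $c>0$.

## 2 Related Works

Random step-sizes were used for gradient privacy by Wang & Poor (2022). Existing protections of the model restrict the eavesdropper or give weaker guarantees. Maity & Chakrabarti (2025) let her read one uplink, and Xu et al. (2019) let her read queries but not responses. Kherani & Mitra (2026) make her Fisher information singular, using one secret scalar per agent per round. Tyagi et al. (2011) characterize keyless secure computation for many independent copies of a source with known law. We use one instance, and the agents know neither its law nor the eavesdropper's prior.

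Our secrecy notion adapts entropic security (Russell & Wang, 2002; Dodis & Smith, 2005), with uncertainty measured by fuzzy min-entropy (Fuller et al., 2016). The closest result is that of Ryabko (2023), who encrypts a source from a given family with a key about as long as the family's coding redundancy. For $K$ samples from an arbitrary law on $\{\pm1\}^L$, that redundancy is of order $KL$ unless $K$ is exponential in $L$. Our main observation is that randomized one-bit gradient descent has logarithmic redundancy under *every* admissible law.

We also borrow stochastic signs (Jin et al., 2020), randomly shifted rounding (Impagliazzo et al., 2022), and the link between pathwise descent inequalities and tail bounds (Rakhlin & Sridharan, 2017). The lower bound uses the sampling comparison of Diaconis & Freedman (1980) and the Fisher information method of Barnes & Özgür (2021).

## 3 Background and Motivation

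Agent $k=1,\dots,K$ holds a risk $J_k:\mathbb R^L\to\mathbb R$. The risks are independent draws from an unknown law $P$, the *population*, which accounts for both sampling noise and heterogeneity. The network seeks the target

$$w^*=\arg\min_{w\in\mathbb R^L}J(w),\qquad J(w)=\mathbb E_PJ_k(w).\tag{1}$$

The constants $\nu$ (strong convexity), $\delta$ (smoothness) and $\zeta$ (heterogeneity) of Section 4.2 are public, and $\kappa=\delta/\nu$. The minimizer of $\frac1K\sum_kJ_k$ has mean-square error at most $\zeta^2L/(\nu^2K)$, which is the unprotected benchmark. Logarithms are natural unless marked, and $C$ denotes absolute constants.

### 3.1 Algorithms and Protection Goals

The agents share a uniform key $\tau\in\{1,\dots,2^q\}$, where $q=0$ means no key. An *algorithm* has any finite number of turns. In each turn, an agent determined by the earlier messages sends a real vector computed from its risk, its private coins, $\tau$ and the earlier messages. The eavesdropper sees the whole transcript $T$. Each agent then computes a private output.

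**Definition 1** (*Accuracy*) An algorithm is $(\alpha,\eta)$-*accurate* if, for every admissible population, all outputs lie within distance $\alpha$ of $w^*$ with probability at least $1-\eta$.

**Definition 2** (*Local privacy*) It is $\epsilon$-*locally private* if, for all values of $\tau$ and of the other agents' risks and coins, replacing $J_k$ changes the probability of any set of transcripts by a factor at most $e^\epsilon$.

**Definition 3** (*Secrecy*) A prior $\Pi$ on admissible populations is $(h,\alpha)$-*spread* if $\Pi\{\|w^*-z\|\le\alpha\}\le2^{-h}$ for all $z$. An algorithm is $(h,\alpha,\eta)$-*secret* if there is one law $Q$ such that $\mathrm{TV}(\mathrm{law}(T),Q)\le\eta$ under every such prior.

We call $s=q+h$ the *secrecy budget*. For $h=0$, Definition 3 requires secrecy for every single population.

### 3.2 Privacy Issues Discussion

#### 3.2.1 Privacy Risks in the Network Estimate

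The DSG-RMS algorithm of Anonymous (n.d.) transmits $\psi_k+\tau L^{-1/2}\|w_k\|\mathbb 1_L$, where $\psi_k$ is the updated estimate. Projecting orthogonally to $\mathbb 1_L$ removes the mask and reveals $L-1$ components of $\psi_k$. A mask must also hide indirect evidence, since curvature or noise correlations may identify the target.

#### 3.2.2 Privacy Risks in Local Gradients

A zero gradient stays zero when multiplied by a random matrix, however large its variance. Multiplicative noise alone therefore does not give local privacy.

## 4 Proposed Methods

We keep the idea of a mask computed from the agent's own estimate, but change both the mask and the randomization.

### 4.1 Proposed Algorithms

Fix $\epsilon>0$ and $0<\eta\le1/2$, and put

$$\beta=\tanh\frac\epsilon2,\quad \Delta=\frac{8L^{3/2}\zeta}{\nu\eta},\quad\bar\rho=\frac{\zeta}{\delta\sqrt{2\kappa}},\quad\alpha=\frac{20\zeta}{\beta\nu}\sqrt{\frac{L(L+\log(16/\eta))}{K}}.\tag{2}$$

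**Initialization.** One agent publishes $u$, uniform on $[0,1)^L$. Agent $k$ finds the minimizer $w_k^\circ$ of its own risk and privately rounds it to the cell $c_k=\lfloor w_k^\circ/\Delta+u\rfloor\in\mathbb Z^L$. It starts at the cell's center, $w_k=\Delta(c_k-u+\frac12\mathbb 1_L)$.

**Masks.** When agent $k$ speaks, it publishes a fresh seed $a_k$, uniform on $[0,1)^{L+2}$. Set $r_k(\tau,c)=1$ if the fractional part of $\langle a_k,(1,\tau,c)\rangle$ is below $1/2$, and $r_k(\tau,c)=-1$ otherwise.

**Stages.** A stage has a radius $\rho$, a length $N$ and a confidence parameter $\xi\ge1$. Its constants are

$$B=\zeta+\delta\rho\sqrt{2\kappa},\quad\sigma=\frac B\beta,\quad\lambda=1-\frac{\delta\rho}B,\quad n_0=\frac{\sigma^2(\kappa L/\lambda+2\xi)}{\lambda\nu\delta\rho^2},\quad\gamma_n=\frac1{\lambda\nu(n+n_0)}.\tag{3}$$

In round $n=1,\dots,N$, each coordinate $\ell$ is assigned to a different agent $k$ that has not yet sent a gradient bit:

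$$\begin{aligned}
&b_k\in\{\pm1\}\text{ is drawn with mean }\beta\,\mathrm{clip}_{[-1,1]}\big(\partial_\ell J_k(w_k(n-1))/B\big),&&\text{(local update)}\\
&y_k=b_k\,r_k(\tau,c_k)\text{ is published},&&\text{(protection)}\\
&[w_j(n)]_\ell=[w_j(n-1)]_\ell-\gamma_n\sigma\,y_k\,r_k(\tau,c_j)\text{ at every agent }j.&&\text{(combination)}
\end{aligned}\tag{4}$$

The stage *contracts $\rho$ to $\rho'$* if $N=\lceil24\sigma^2(L+\xi)/(\nu\rho')^2\rceil$.

- **(DSG-SK)** Starting from radius $\rho_0=\sqrt L\Delta/2$, contract $\rho$ to $\rho/2$ until $\rho\le\bar\rho$. Then run a final stage of radius $\bar\rho$ and length $\lfloor K/(2L)\rfloor$.

The second algorithm estimates gradients by *probes*. A probe at $w$ freezes $w$ and runs a stage on an auxiliary variable $z$, started at $0$. It uses the risks $\frac12\|z-\nabla J_k(w)\|^2$, with $(\nu,\delta,\zeta)$ replaced by $(1,1,3\zeta)$.

- **(NDSG-SK)** Let $\omega=e^{-\sqrt{\log K}}$ and $\rho_1=\omega^2\bar\rho$.
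  1. Halve the radius as above until it is at most $\rho_1$. Call the iterate $w$.
  2. Probe $w$ and each $w+\rho_1e_\ell$, contracting $2\delta\rho_1$ to $\omega^2\delta\rho_1$. Let $\widehat H$ have the $L$ difference quotients as its columns.
  3. Set $\rho=\rho_1$. While $\rho\ge\alpha/\omega^2$, probe $w$, contracting $\delta\rho$ to $\omega\nu\rho/4$. With the result $z$, set $w\leftarrow w-\widehat H^\dagger z$ and $\rho\leftarrow\omega\rho$.
  4. Run a final stage of radius $\alpha/\omega^2$ and length $\lfloor K/(2L)\rfloor$.

In both algorithms the final stage uses $\xi=\log(16/\eta)$. The $S$ earlier stages, probes included, use $\xi=\log(16S/\eta)$. The schedule depends only on public constants.

**Remark 1** (*Protection mechanisms*) Averaged over the population, the bias of $b_k$ is proportional to a gradient that the algorithm drives to zero. The bit string is therefore only $O(L\log K)$ bits short of uniform. The mask needs to supply only this shortfall.

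### 4.2 Convergence and Privacy Analysis

**Assumption 1** (*Network topology*) The network is connected, and published messages are relayed to all agents.

**Assumption 2** (*Regular risks*) Each $J_k$ is $\nu$-strongly convex with a $\delta$-Lipschitz gradient.

**Assumption 3** (*Bounded heterogeneity*) Almost surely, $\|\nabla J_k(w^*)\|_\infty\le\zeta$.

**Assumption 4** (*For NDSG-SK only*) The Hessian $\nabla^2J$ is $M$-Lipschitz.

A population is *admissible* if it meets the assumptions in force. No bound on $\|w^*\|$ is imposed. Let $\Lambda=\log(4\kappa L/\eta)$.

**Theorem 1** (**Convergence and Local Privacy**) Both algorithms are $\epsilon$-locally private. With $\alpha$ as in (2):

- Under Assumptions 1–3, DSG-SK is $(\alpha,\eta)$-accurate if $K\ge C\kappa^3L(L+\Lambda)\Lambda/\beta^2$.
- Under Assumptions 1–4, NDSG-SK is $(\alpha,\eta)$-accurate for all sufficiently large $K$.

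*Proof:* See Appendix A.

**Theorem 2** (**Secrecy of the Network Estimate**) Under the same conditions, there are thresholds

$$s_0=\begin{cases}\kappa L\log_2K+C\kappa L\Lambda^2&\text{for DSG-SK},\\[1mm]\frac L2\log_2K+O(\sqrt{\log K}\,\log\log K)&\text{for NDSG-SK},\end{cases}\tag{5}$$

such that the algorithm is $(h,\alpha,\eta)$-secret whenever $q+h\ge s_0$. Under $Q$, the offset, the seeds and the bits $y_k$ are independent and uniform. The $O(\cdot)$ constant depends only on $L,\nu,\delta,\zeta,M,\epsilon,\eta$.

More generally, let $V$ be any function of $(P,J_1,\dots,J_K)$ with at most $2^t$ values. If $q+h\ge s_0+t$, then under every $(h,\alpha)$-spread prior,

$$\mathrm{TV}\big(\mathrm{law}(V,T),\ \mathrm{law}(V)\otimes Q\big)\le\eta.\tag{6}$$

*Proof:* See Appendix B.

**Theorem 3** (**Limits of All Algorithms**) Let $\alpha>0$ be arbitrary and $\eta\le1/112$. Under Assumptions 1–3, with or without Assumption 4, every $(\alpha,\eta)$-accurate and $(h,\alpha,\eta)$-secret algorithm, locally private or not, satisfies

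$$s\ge L\log_2\frac{\zeta\sqrt L}{9\nu\alpha}-2,\tag{7}$$

$$\alpha^2\ge\frac{\zeta^2}{112\,\nu^2}\cdot\frac{L^2}{s+2K\log K+3\eta KL+5L}.\tag{8}$$

*Proof:* See Appendix C.

**Remark 2** (*The threshold*) With the other parameters fixed and $\alpha=O(K^{-1/2})$, bound (7) reads $s\ge\frac L2\log_2K-O(1)$. This matches NDSG-SK for every split of $s$ between key and uncertainty.

**Remark 3** (*Trade-off between secrecy and accuracy*) For $\epsilon\le1$ and constant $\eta$, (2) matches the known lower bound $\zeta^2L^2/(\nu^2\epsilon^2K)$ for locally private squared error (Duchi et al., 2018; Duchi & Rogers, 2019). So adding secrecy to local privacy leaves the rate unchanged. Conversely, for $\eta\le1/L$ and $s,L\le K$, bound (8) shows that secrecy alone costs as much as local privacy with $\epsilon=1$, up to a factor $\log K$. When $\log K\ll L$, recovering the unprotected rate needs $s=\Omega(KL)$, as much as a one-time pad.

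The logarithm in (8) is not an artifact of the proof.

**Theorem 4** (**Tightness for Mean Estimation**) Fix $c>0$. Let the agents hold independent samples from an arbitrary law on $\{\pm1\}^L$, with $K\ge L$ sufficiently large in terms of $c$. Suppose $q\ge LK^c$, $h=0$ and $\eta=1/K$. The least worst-case mean-square error for the mean among secret algorithms is, up to factors depending only on $c$,

$$\frac{L^2}{\min\{KL,\ q+K\log K\}}.\tag{9}$$

*Proof:* See Appendix D.

**Remark 4** (*Scope*) The constant $1/2$ in (5) is asymptotic in $K$ for fixed $L$. For budgets near the threshold, a factor $\log K$ separates (2) and (8) when local privacy is not required. An eavesdropper with her own samples from $P$ is covered by taking $\Pi$ to be her posterior. If it is insufficiently spread, key bits must make up the difference.

### 4.3 Low-Complexity Choice of Masks

The proofs need only that the masks are uniform and pairwise independent. If $w^*$ lies in a known bounded set, a random parity of the binary encoding of $(1,\tau,c)$ has this property. With a public random string supplying the offset and seeds, each agent originates at most one bit.

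## 5 Applications

The following are consequences of the analysis, not experiments.

### 5.1 Application: Adaptive Filtering

Let a fixed network observe independent, identically distributed pairs $(d,x)$ with loss $\frac12(d-x^{\mathsf T}w)^2$. Suppose $\|x\|^2\le\delta$, $\mathbb Exx^{\mathsf T}\succeq\nu I$, $\|(d-x^{\mathsf T}w^*)x\|_\infty\le\zeta$, and a bound on $\|w^*\|$ is public. Take this bound as $\rho_0$, start at $0$ with $c_k=0$, and use a fresh sample for each bit. Lemma S1 needs strong convexity only of the mean loss, so the proofs apply unchanged. A key of $(\frac L2+o(1))\log_2K$ bits hides a run of $K$ samples, with local privacy per sample.

### 5.2 Application: Distributed Learning

Let $J$ be $\delta$-smooth but possibly nonconvex, with $J(0)-\inf J\le F$ and $\|\nabla J_k\|_\infty\le\zeta$ everywhere. Run (4) from $0$ with $c_k=0$, $B=\zeta$, $N=\lfloor K/L\rfloor$ and constant step $\gamma=\sqrt{2F/(\delta\sigma^2LN)}$. The bit vector $b(n)$ of round $n$ has conditional mean $\mu_n=\nabla J(w(n-1))/\sigma$. Summing the smoothness inequality gives, on every path,

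$$\sum_n\langle\mu_n,b(n)\rangle\le D:=\sqrt{2\delta FLN}/\sigma.$$

Taking expectations bounds the average squared gradient norm by $\sigma\sqrt{2\delta FL/N}$. Since $1+y\le e^y$, every bit string has probability at most $e^D2^{-LN}$. By Lemma S2, a key of $D/\log2+2\log_2(1/\eta)=O(\sqrt K)$ bits hides the whole run.

### 5.3 Application: Target Localization

Let each sensor hold an unbiased position fix with error at most $\zeta$ per coordinate. The error law may depend arbitrarily on the target. If the eavesdropper's belief is uniform on a ball of radius $R$, then $h=L\log_2(R/\alpha)$. With no key, NDSG-SK reaches error $O(\zeta/\sqrt K)$ and is secret once $R\ge\zeta K^{o(1)}$. By (7), no keyless algorithm covers all priors with this $h$ when $R<\zeta\sqrt L/36$.

## 6 Conclusion

A network can hide its estimate using the estimate itself. Each halving of the error consumes one bit per coordinate, drawn either from a key or from the eavesdropper's uncertainty. With a short secret, hiding the estimate and hiding local data cost nearly the same accuracy, and one randomization pays for both.

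## References

Anonymous (n.d.). Dual privacy protection in decentralized learning. Manuscript.

L. P. Barnes and A. Özgür (2021). Fisher information and mutual information constraints. *ISIT*.

P. Diaconis and D. Freedman (1980). Finite exchangeable sequences. *Annals of Probability* 8.

Y. Dodis and A. Smith (2005). Entropic security and the encryption of high entropy messages. *TCC*.

J. Duchi, M. Jordan and M. Wainwright (2018). Minimax optimal procedures for locally private estimation. *JASA* 113.

J. Duchi and R. Rogers (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.

B. Fuller, L. Reyzin and A. Smith (2016). When are fuzzy extractors possible? *ASIACRYPT*.

R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell (2022). Reproducibility in learning. *STOC*.

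R. Jin, Y. Huang, X. He, H. Dai and T. Wu (2020). Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940.

N. Kherani and U. Mitra (2026). MaxModShift: model privacy via designed shifts. arXiv:2608.09328.

D. Maity and K. Chakrabarti (2025). On model protection in federated learning against eavesdropping attacks. arXiv:2504.02114.

A. Rakhlin and K. Sridharan (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.

A. Russell and H. Wang (2002). How to fool an unbounded adversary with a short key. *EUROCRYPT*.

B. Ryabko (2023). Unconditionally secure ciphers with a short key for a source with unknown statistics. *Entropy* 25, 1406.

H. Tyagi, P. Narayan and P. Gupta (2011). When is a function securely computable? *IEEE Transactions on Information Theory* 57.

Y. Wang and H. V. Poor (2022). Decentralized stochastic optimization with inherent privacy protection. arXiv:2205.03884.

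J. Xu, K. Xu and D. Yang (2019). Optimal query complexity for private sequential learning against eavesdropping. arXiv:1909.09836.

## A Proof of Theorem 1

### A.1 Analysis of One Stage

The *deficiency* of a string of $m$ bits with probability $p$ is $\log(2^mp)$.

**Lemma S1** Let the risks be independent, identically distributed and $\delta$-smooth. Suppose their mean $J$ is $\nu$-strongly convex and Assumption 3 holds. Run a stage without masks from a common point within $\rho$ of $w^*$. There is a set of bit strings, of probability at least $1-2e^{-\xi}$, on which

$$\|w(N)-w^*\|^2\le\frac{24\sigma^2(L+\xi)}{\nu^2N},\tag{S1}$$

$$\text{deficiency}\le\xi+\frac{\kappa L}{2\lambda}\Big(1+\log\big(1+N/n_0\big)\Big).\tag{S2}$$

If the stage contracts $\rho$ to $\rho'\le\rho$, then on this set the final error is at most $\rho'$ and

$$\text{deficiency}\le\xi+\frac{\kappa L}\lambda\log\frac{9\sqrt\kappa\,\rho}{\rho'}.\tag{S3}$$

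*Proof.* From (3), $1/4\le\lambda<1$ and $n_0\ge2/\lambda^2$. Write $t_n=n+n_0$ and $F_n=J(w(n))-J(w^*)$. Let $b(n)\in\{\pm1\}^L$ be the bits of round $n$. Given the earlier bits, they are independent, with mean vector $\mu_n\in[-\beta,\beta]^L$. The deficiency after $n$ rounds is therefore

$$Z_n=\sum_{i\le n}\sum_{\ell}\log\big(1+b_\ell(i)\mu_{i\ell}\big).$$

The process $e^{-Z_n}$ is a positive martingale of mean one. By the maximal inequality, $\mathcal A=\{\min_nZ_n\ge-\xi\}$ has probability at least $1-e^{-\xi}$.

*Deficiency.* Call round $n$ *regular* if $F_{n-1}\le\delta\rho^2$. In such a round $\|w(n-1)-w^*\|\le\rho\sqrt{2\kappa}$, so nothing is clipped and $\mu_n=\nabla J(w(n-1))/\sigma$. Also, $\|\nabla J(w(n-1))\|^2\le2\delta F_{n-1}$ gives $\|\mu_n\|\le\sqrt2(1-\lambda)$. Using $\log(1+y)\le y-y^2/2+|y|^3/3$, we get

$$Z_n-Z_{n-1}\le\langle\mu_n,b(n)\rangle-\frac\lambda2\|\mu_n\|^2.\tag{S4}$$

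Smoothness and strong convexity give

$$F_n\le F_{n-1}-\gamma_n\sigma^2\langle\mu_n,b(n)\rangle+\tfrac12\delta\gamma_n^2\sigma^2L,\qquad\nu F_{n-1}\le\tfrac12\sigma^2\|\mu_n\|^2.$$

Hence $\Phi_n=\lambda\nu t_nF_n/\sigma^2$ satisfies

$$\Phi_n-\Phi_{n-1}\le\frac\lambda2\|\mu_n\|^2-\langle\mu_n,b(n)\rangle+\frac{\kappa L}{2\lambda t_n}.\tag{S5}$$

The random terms in (S4) and (S5) cancel. Since $F_0\le\delta\rho^2/2$, we have $\Phi_0\le\kappa L/(2\lambda)+\xi$. So if rounds $1,\dots,n$ are regular,

$$\Phi_n+Z_n\le\xi+\frac{\kappa L}{2\lambda}\big(1+\log(t_n/n_0)\big).\tag{S6}$$

On $\mathcal A$, this and $1+\log y\le y$ give $\Phi_n\le(\kappa L/\lambda+2\xi)t_n/n_0$, that is, $F_n\le\delta\rho^2$. By induction, every round is regular on $\mathcal A$. As $\Phi_N\ge0$, (S6) proves (S2).

*Accuracy.* Put $\tilde w_n=\nu(w(n)-w^*)/\sigma$ and $\Psi_n=\lambda t_n\|\tilde w_n\|^2$. Expanding the square,

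$$\Psi_n=\Psi_{n-1}+\lambda\|\tilde w_{n-1}\|^2-2\langle\tilde w_{n-1},b(n)\rangle+L/(\lambda t_n).$$

In a regular round, $\langle\tilde w_{n-1},\mu_n\rangle\ge\|\tilde w_{n-1}\|^2$. With $\theta_n=1/(2\lambda t_n)<1$, Hoeffding's lemma gives

$$4\log\mathbb E\big[e^{\Psi_n/4}\mid\text{past}\big]\le\Psi_{n-1}-\tfrac12\|\tilde w_{n-1}\|^2+\frac L{\lambda t_n}\le(1-\theta_n)\Psi_{n-1}+2L\theta_n.$$

Let $Y_n=e^{\Psi_n/4}\,\mathbb 1\{\text{rounds }1,\dots,n\text{ are regular}\}$. By Jensen's inequality, $\mathbb EY_n\le(\mathbb EY_{n-1})^{1-\theta_n}e^{L\theta_n/2}$. Since $\Psi_0\le L/\lambda+2\xi/\kappa\le4L+2\xi$, we get $\mathbb EY_N\le e^{L+\xi/2}$. By Markov's inequality, $\Psi_N\le4L+6\xi$ on $\mathcal A$, apart from an event of probability at most $e^{-\xi}$. This proves (S1).

Finally, a contracting stage has $N/n_0\le1+24\kappa(\rho/\rho')^2$. Since $26e<81$, (S2) implies (S3). ∎

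### A.2 Proof of Theorem 1

*Local privacy.* With $\tau$ and the other agents' risks and coins fixed, $J_k$ affects the transcript only through $y_k$. Each value of this bit has conditional probability between $(1-\beta)/2$ and $(1+\beta)/2$, whose ratio is $e^\epsilon$.

*Agreement.* Strong convexity gives $\|w_k^\circ-w^*\|\le r:=\sqrt L\zeta/\nu$. Call $u$ *good* if every coordinate of $w^*/\Delta+u$ is more than $r/\Delta$ from the integers. This fails with probability at most $2Lr/\Delta=\eta/4$. For good $u$, every $c_k$ equals $c^*=\lfloor w^*/\Delta+u\rfloor$, whose center is within $\rho_0$ of $w^*$. The masks then cancel, and every agent follows the *ideal run*: the unmasked algorithm started at that center.

Goodness depends only on $(P,u)$, so conditioning on it does not change the law of the risks. Apply Lemma S1 to each stage of the ideal run, conditionally on the earlier bits. Let $G$ be the event that $u$ is good and all these conclusions hold. Once the hypotheses are checked, we have

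$$\Pr(G^c)\le\eta/4+\eta/8+\eta/8=\eta/2.\tag{S7}$$

The final stage has $\sigma\le2\zeta/\beta$ and $N\ge K/(4L)$, so (S1) gives error at most $\alpha$. It remains to check the starting radii, and that the earlier stages use at most $K/2$ agents.

*DSG-SK.* Each stage delivers the radius needed by the next. There are $S\le C\Lambda$ halving stages, with $\xi\le C\Lambda$. Each has $B\le2\delta\rho\sqrt{2\kappa}$ and hence $N\le C\kappa^3(L+\Lambda)/\beta^2$. The stated condition on $K$ suffices.

*NDSG-SK.* Let $K\to\infty$ with the other parameters fixed. The number $m$ of Newton steps satisfies

$$m\log(1/\omega)\le\tfrac12\log K+O(1).\tag{S8}$$

Thus $S=O(\sqrt{\log K})$ and $\xi=O(\log\log K)$.

A probe at a point $w$ within $\zeta/\delta$ of $w^*$ has target $\nabla J(w)$, of norm at most $\delta\|w-w^*\|$. It also has $\|\nabla J_k(w)-\nabla J(w)\|_\infty\le3\zeta$. Lemma S1 therefore applies to the probes of step 2, and to those of step 3 as long as $\|w-w^*\|\le\rho$.

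Each column of $\widehat H$ is within $2M\rho_1+2\delta\omega^2=O(\omega^2)$ of the corresponding column of $\nabla^2J(w^*)$. For large $K$, it follows that $\|\widehat H^{-1}\|\le2/\nu$, and that $\|\widehat H-\nabla^2J(y)\|\le\omega\nu/4$ whenever $\|y-w^*\|\le\rho_1$. Write $\nabla J(w)=\bar H(w-w^*)$, with $\bar H$ the average Hessian on the segment. After a Newton step the error is

$$\big\|\widehat H^{-1}\big[(\widehat H-\bar H)(w-w^*)-(z-\nabla J(w))\big]\big\|\le\frac2\nu\Big(\frac{\omega\nu\rho}4+\frac{\omega\nu\rho}4\Big)=\omega\rho.$$

So all radii are valid, including the last, $\alpha/\omega^2\le\bar\rho$. Steps 1 and 2 use $O(S\xi\omega^{-8})=o(K)$ agents. Each probe in step 3 has target error at least $\nu\alpha/(4\omega)$, so step 3 uses $O(S\xi\omega^2K)=o(K)$ agents. ∎

## B Proof of Theorem 2

### B.1 Masking with a Message-Dependent Key

The next lemma is a form of the leftover hashing argument used by Dodis & Smith (2005). The hidden value $W$ need not be independent of the message $b$.

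**Lemma S2** Let $\mathbb G$ be a finite abelian group and $G$ an event. Let $b\in\mathbb G$, let $W$ take countably many values, and let $V$ take at most $2^t$ values. Suppose

$$\Pr\{W=w,\ b=b',\ G\}\le\varphi/|\mathbb G|\quad\text{for all }w,b'.$$

Let a seed $a$, independent of $(V,W,b,G)$, generate pairwise independent uniform masks $r(w)\in\mathbb G$. Suppose $y=b+r(W)$ on $G$. Then $(V,a,y)$ is within total variation $\Pr(G^c)+\frac12\sqrt{2^t\varphi}$ of $(V,a,y')$, where $y'$ is uniform and independent of $(V,a)$.

*Proof.* Let $f(v,w,b')=\Pr\{V=v,W=w,b=b',G\}$. Given $a$, the event $G$ contributes $g(v,y)=\sum_wf(v,w,y-r(w))$ to the law of $(V,y)$. Its mean over $a$ is $\bar g(v)=\Pr\{V=v,G\}/|\mathbb G|$. Pairwise independence gives

$$\sum_{v,y}\operatorname{Var}g(v,y)\le\sum_{v,w,b'}f(v,w,b')^2\le\varphi/|\mathbb G|.$$

By Cauchy–Schwarz, $\sum_{v,y}\mathbb E|g-\bar g|\le\sqrt{2^t\varphi}$. The two laws being compared exceed $g$ and $\bar g$, respectively, by measures of mass $\Pr(G^c)$. ∎

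### B.2 Proof of Theorem 2

Let $b\in\mathbb G=\{\pm1\}^{K'}$ collect the $K'\le K$ bits of the ideal run. Deficiencies add across stages. Let $D$ be the sum of their bounds on $G$.

Fix $u$. The output is a function $\widehat w(u,c^*,b)$, and $G$ is determined by $(P,u,b)$. For given $c$ and $b'$, a population contributes to $\{c^*=c,\ b=b',\ G\}$ only if its target is within $\alpha$ of $\widehat w(u,c,b')$. Such populations have prior mass at most $2^{-h}$, and each contributes at most $e^D2^{-K'}$. The ideal run is independent of $\tau$. Hence $W=(\tau,c^*)$ satisfies the hypothesis of Lemma S2 with

$$\varphi=e^D\,2^{-q-h}.\tag{S9}$$

Distinct integer vectors $(1,\tau,c)$ are linearly independent. Their inner products with $a_k$, taken modulo one, are therefore pairwise independent and uniform, since all nontrivial joint Fourier coefficients vanish. The seeds are independent across $k$, so the mask vectors are pairwise independent and uniform too.

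Apply Lemma S2, average over $u$ and use (S7). This proves (6) whenever

$$q+h\ge t+D/\log2+2\log_2(1/\eta).$$

It remains to bound $D$.

*DSG-SK.* By (S3), each halving stage contributes at most $\xi+4\kappa L\log(18\sqrt\kappa)\le C\kappa L\Lambda$. The final stage has $\lambda>1/2$ and $1+N/n_0\le K$, so by (S2) it contributes at most $\xi+\kappa L(1+\log K)$. Thus $D\le\kappa L\log K+C\kappa L\Lambda^2$.

*NDSG-SK.* By (S3), steps 1 and 2 contribute $O(\sqrt{\log K}\log\log K)$. A probe in step 3 has condition number one and $1/\lambda\le1+\delta\rho/(3\zeta)\le1+\omega^2$. By (S3) and (S8), step 3 contributes at most

$$m\Big(\xi+L(1+\omega^2)\log\frac{36\kappa}\omega\Big)\le\frac L2\log K+O(\sqrt{\log K}\log\log K).$$

In step 4, $n_0=\Omega(\omega^4K)$, so (S2) gives $O(\sqrt{\log K})$. This proves (5). ∎

## C Proof of Theorem 3

### C.1 Reduction to Mean Estimation

Let $H=\lceil2^h\rceil$ and $z_j=3\alpha je_1$ for $j=1,\dots,H$. Given a law $P$ on $\{\pm1\}^L$, draw $j$ uniformly, draw the $x_k\sim P$ independently, and set

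$$J_k(w)=\frac\nu2\Big\|w-z_j-\frac\zeta{2\nu}x_k\Big\|^2.$$

These populations are admissible. Their targets are at least $3\alpha$ apart, so the prior is $(h,\alpha)$-spread. After shifting and rescaling, agent 1's output estimates $\mathbb E_Px_k$ within $\bar\alpha=2\nu\alpha/\zeta$ with probability at least $1-\eta$.

All these targets lie in one bounded set, so $Q$ could be the transcript law under a fixed spread prior with distant targets. The proof therefore needs only that spread priors with disjoint target sets are indistinguishable.

Let $\pi_P$ be the law of $U=(j,\tau,T)$. Let $Q'$ be the product of the uniform law of $(j,\tau)$ with $Q$, and put $\Gamma=H2^q\le2^{s+1}$. For an event $E$, apply secrecy to the union of its $\Gamma$ sections $E_{j,\tau}$ to obtain

$$\pi_P(E)\le\Gamma Q'(E)+\eta\qquad\text{for every }P.\tag{S10}$$

Each message depends only on one agent's private variables and on the preceding part of $U$. By induction, the agents' input–coin pairs are conditionally independent given $U$. In particular, the law of agent 1's rescaled output given $(U,x_1,\dots,x_K)$ is a kernel $\mathsf K(\cdot\mid U,x_1)$ that does not depend on $P$.

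Write $P_\theta$ for the product law with mean $\theta$.

### C.2 Proof of (7)

Define $\psi_\theta(U)=\min\{1,\sum_{x_1}\mathsf K(\mathrm{Ball}(\theta,\bar\alpha)\mid U,x_1)\}$. Accuracy and (S10), integrated over level sets, give

$$1-\eta\le\int\psi_\theta\,d\pi_{P_\theta}\le\Gamma\int\psi_\theta\,dQ'+\eta.$$

Average over $\theta$ uniform on $[-1,1]^L$. The volume $2^L$ cancels the $2^L$ values of $x_1$, leaving

$$\tfrac12\le1-2\eta\le\Gamma\operatorname{vol}\mathrm{Ball}(0,\bar\alpha)\le2^{s+1}(2\pi e\bar\alpha^2/L)^{L/2}.$$

Since $2\sqrt{2\pi e}<9$, this proves (7).

### C.3 Proof of (8)

*Step 1: secrecy of the population limits information about individuals.* Fix $\theta\in[-\frac12,\frac12]^L$ and write $x=(x_1,\dots,x_K)$. Let $p_x$, $p_P$ and $q'$ be the densities of $U$ given $x$, of $\pi_P$ and of $Q'$, with respect to a common measure. Applying (S10) to $E=\{p_P>2\Gamma q'\}$ gives $\pi_P(E)\le2\eta$.

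Now draw $K^2$ independent points from $P_\theta$, and let $P$ be their empirical law. Generate $x$ by choosing $K$ independent uniform indices among these points. The resulting $x$ has probability at least $K^{-2K}$ under $P$, so $p_x\le K^{2K}p_P$. Hence the event

$$\mathcal B=\{p_x(U)>2\Gamma K^{2K}q'(U)\}$$

has probability at most $2\eta$. The indices are distinct with probability at least $1/2$. Conditionally on this, $(x,U)$ has exactly its law under $P_\theta$. Therefore $p:=\Pr_\theta(\mathcal B)\le4\eta$.

Work under $P_\theta$ from now on. Conditionally on $\mathcal B$, the mutual information of $x$ and $U$ is at most $KL\log2$. Conditionally on $\mathcal B^c$, it is at most the divergence of their joint law from $P_\theta^{\otimes K}\otimes Q'$, hence at most $\log(2\Gamma K^{2K}/(1-p))$. Thus

$$I(x;U)\le\log2+pKL\log2+(1-p)\log\frac{2\Gamma K^{2K}}{1-p}\le s+4+2K\log K+3\eta KL.$$

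Let $U^+$ consist of $U$, $x_1$ and agent 1's output. By C.1, these additions contribute at most $L\log2$, so

$$I(x;U^+)\le\mathcal I:=\min\{s+2K\log K+3\eta KL+5L,\ 4KL\}.\tag{S11}$$

*Step 2: Fisher information.* The inputs are conditionally independent given $U^+$, since it is again a transcript. Let $\pi_0$ be its law under uniform inputs. By Bayes' rule, its density given $x$, relative to $\pi_0$, is $\prod_kA_k(x_k,U^+)$, where $A_k=2^L\Pr_0(x_k\mid U^+)$.

If agent $k$ draws from $P_{\theta_k}$, the density becomes $\prod_k\bar A_k(\theta_k,U^+)$, where $\bar A_k(\theta,U^+)=\sum_{x_k}P_\theta(x_k)A_k(x_k,U^+)$. This is a polynomial in the $\theta_k$ with bounded coefficients. It is positive on the open cube and integrates to one. Differentiating in $\theta_k$ and $\theta_{k'}$ shows that the scores $S_k=\nabla_\theta\log\bar A_k$ satisfy $\mathbb E\langle S_k,S_{k'}\rangle=0$ for $k\ne k'$. Moreover,

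$$[S_k]_\ell=\frac{\mathbb E[x_{k\ell}\mid U^+]-\theta_\ell}{1-\theta_\ell^2}.$$

By Pinsker's inequality and independence of the bits $x_{k\ell}$, the Fisher information of $U^+$ satisfies

$$\operatorname{tr}I_F(\theta)=\sum_k\mathbb E\|S_k\|^2\le\frac{32}9\sum_{k,\ell}I(x_{k\ell};U^+)\le4\mathcal I.\tag{S12}$$

*Step 3: estimation error.* Put $g=\sqrt{L/\mathcal I}\le1/2$. Give the coordinates of $\theta$ independent densities $g^{-1}\cos^2(\pi\theta_\ell/(2g))$ on $[-g,g]$. For this prior, the van Trees inequality (Gill & Levit, 1995) states that every estimator based on $U^+$ satisfies

$$\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{L^2}{\mathbb E\operatorname{tr}I_F(\theta)+\pi^2L/g^2}\ge\frac{L^2}{14\,\mathcal I}.\tag{S13}$$

Project agent 1's rescaled output onto $[-g,g]^L$. Its mean-square error is at most $\bar\alpha^2+4\eta g^2L\le\bar\alpha^2+L^2/(28\mathcal I)$. Therefore $\bar\alpha^2\ge L^2/(28\mathcal I)$, which proves (8). ∎

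## D Proof of Theorem 4

*Lower bound.* With $h=0$ no translations are needed, and (S11)–(S13) use only secrecy for laws on $\{\pm1\}^L$. For $\eta=1/K$ and $K\ge L$, we have $\mathcal I\le C\min\{KL,q+K\log K\}$. So (S13) gives the lower bound.

*Upper bound.* For $1\le m\le L$, split the coordinates into $\lceil L/m\rceil$ blocks of size at most $m$. Assign $n\ge Km/(4L)$ different agents to each block. If each agent conveys its block, the sample means have total mean-square error at most $4L^2/(Km)$.

If $q\ge K\log K$, take $m=\min\{L,\lfloor q/K\rfloor\}$ and use a one-time pad.

Otherwise take $m=\min\{L,\lfloor\frac c2\log_2K\rfloor\}$. For each block, the agents keep a list that initially contains each of its $A\le2^m$ possible values once. The $i$th speaker picks a uniformly random list position that holds its own value. It conveys that position, an element of $\mathbb Z_{A+i-1}$, and everyone appends the value to the list.

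A sequence of positions in which each value $v$ occurs $n_v$ times has probability $\prod_vP(v)^{n_v}/n_v!\le1/n!$. There are $(A+n-1)!/(A-1)!$ such sequences in all. So each exceeds the uniform probability by a factor at most $\binom{A+n-1}n\le(K+1)^A$.

Mask all positions by adding the row indexed by $\tau$ of a public uniformly random table. Lemma S2 applies with $W=\tau$, $t=0$ and

$$\varphi=2^{-q}(K+1)^{LK^{c/2}}.$$

Since $q\ge LK^c$, we have $\frac12\sqrt\varphi\le1/K$ for large $K$. In both cases the error matches (9). ∎
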